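\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\rmd}{\textnormal{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pow}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Inhibitory neuron with delayed feedback: the amount of data
needed to refute a Markov order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inter-spike intervals (ISIs) of a Poisson-driven binding neuron with
delayed inhibitory feedback do not form a Markov chain of any order $m$.
Kravchuk and Vidybida proved this for threshold 2, and remarked that an
experimenter would need more and more data as $m$ grows.

Here we estimate how much, for any threshold $N_0\ge2$ and a delay shorter
than the neuron's memory time. The hypothesis to be refuted is that the ISIs
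form a stationary Markov chain of order at most $m$ with firing intensity at
most $L$. No smoothness is assumed. We give a test that succeeds with
$C^m(m!)^{2N_0}$ exactly measured ISIs, and show that the exponent cannot be
lowered. Namely, for each $\beta<2N_0$ and large enough $L$, the power of the
best test based on $(m!)^\beta$ ISIs tends to its level, if the ISIs come in
independent records of length $o(m\ln m)$. For records of any length this
holds with some $\beta>2N_0-1$, and with any given $\beta<2N_0$ if the product
of input intensity and delay is small enough. The lower bounds come from
Markov chains that keep the state of the line in the fine digits of their
short ISIs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A recording of a neuron shows its firing moments, but not the impulses that
are travelling along its axon. If some of these impulses return to the neuron,
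they give the sequence of inter-spike intervals (ISIs) a memory. One measure
of memory is the Markov order. Ratnam and Nelson \cite{RN} tested successive
orders for electrosensory afferents, and found an order of at least seven in
some fibers.

Kravchuk and Vidybida \cite{KV} proved that one delayed inhibitory feedback
line makes the order infinite for the binding neuron with threshold 2.
Vidybida \cite{V} extended this to a wide class of neurons. Both proofs rest
on a jump of the joint ISI density along the hyperplane
$t_0+\dots+t_{m+1}=\Delta$, where $\Delta$ is the delay. The discussion in
\cite{KV} contrasts such a proof with an experiment, which needs more data for
each higher order. It does not say how much more, or whether any finite amount
is enough.

The last point is not obvious. The Markov property is a conditional
independence of continuous variables, and Shah and Peters \cite{SP} showed
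that no test of unrestricted conditional independence has power above its
level. Their proof hides one variable in the fine digits of another. Power is
usually restored by assuming smoothness \cite{NBW}, which is unnatural for ISI
densities that have jumps. A bound on the densities alone does not allow one
to detect every alternative, as Sutherland \cite{S} has shown. In the other
direction, exponential bounds on the error of Markov approximation, such as
those of \cite{TC} for finite-state sources, imply that the data must grow at
least exponentially with $m$. We know of no earlier estimate of the required
amount of data for a neuron with delayed feedback.

In this paper the only restriction on the competing Markov chains is a bound
on their firing intensity. Every neuron that can fire only on receiving an
impulse from a Poisson stream obeys such a bound. We show that the jump found
in \cite{KV} then gives a valid test for each order. For threshold $N_0$, the
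domain used in \cite{KV} is visited about once in $(m!)^{N_0}$ ISIs, up to a
factor exponential in $m$. Our test needs the \emph{square} of this number.
The main result, Theorem~\ref{th:low}, is that the square cannot be avoided
when the intensity bound is large and the records have length $o(m\ln m)$.
Theorem~\ref{th:long} treats records of any length.

Two ideas in the lower bound are borrowed. One is the random encoding in fine
digits of \cite{SP}. The other, from communication complexity \cite{KN}, is to
compare two numbers by locating their first differing digit with random
fingerprints. The new task is to imitate the neuron with an intensity bound
that does not grow with $m$.

\section{The object under consideration}

\subsection{Binding neuron model}

The binding neuron receives a Poisson stream of intensity $\lambda$ and stores
each input impulse for a time $\tau$. When it holds $N_0$ impulses, it fires
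and erases them. We write $r=N_0$ and assume $r\ge2$. Without feedback the
ISIs are independent. Let $p$ be their density, with $p(t)=0$ for $t\le0$, and
let $\Pi(t)=\int_t^\infty p$. Then
\begin{equation}\label{p}
 p(t)=\frac{\lambda^rt^{r-1}e^{-\lambda t}}{(r-1)!}\quad(0<t\le\tau),
 \qquad |(\ln p)'(t)|\le\lambda+\frac{r-1}{t}\quad(t>0).
\end{equation}
The first formula holds because no impulse is lost before time $\tau$. The
second is a Lipschitz bound, proved in \ref{app:p}.

\subsection{Feedback line action}

The line holds at most one impulse. An output impulse enters it if it is
empty, reaches the neuron a time $\Delta$ later, and erases everything stored
there. As in \cite{KV}, we assume $\Delta<\tau$ throughout.

Let $s$ be the time to live of the impulse in the line when an ISI starts. The
ISI has the density \cite[Eq.~(14)]{V}
\begin{equation}\label{F}
 F(t\mid s)=p(t)\,\one[t<s]+\Pi(s)\,p(t-s).
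\end{equation}
The next time to live is $s-t$ if $t<s$, and $\Delta$ otherwise. Let $P_s$ be
the law of the ISI sequence started from $s$. We also allow $s=0$.

An ISI is \emph{long} if $t\ge\Delta$. Since the neuron fires only on
receiving an input, $F(t\mid s)\le\lambda\int_t^\infty F(t'\mid s)\rmd t'$.
So each ISI is long with conditional probability at least
$e^{-\lambda\Delta}$. A long ISI is followed by $s=\Delta$, and therefore the
stationary regime exists and is unique.

A \emph{cycle} starts whenever $s=\Delta$. Its first $k$ ISIs form an
\emph{open history} if their sum is less than $\Delta$. Open histories have
density $\prod_ip(t_i)$ and total probability
\begin{equation}\label{pi}
 \pi_k=\sum_{j\ge rk}e^{-\lambda\Delta}\frac{(\lambda\Delta)^j}{j!}
 \le\frac{(\lambda\Delta)^{rk}}{(rk)!}.
\end{equation}

\section{Statement of the problem}

\begin{definition}
The class $\mathcal M(m,L)$ consists of the stationary ISI sequences in which
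the conditional density $f$ of an ISI, given the past, depends only on the $m$
preceding ISIs and satisfies $f(t)\le L\int_t^\infty f$ for all $t$.
\end{definition}

The inequality says that the firing intensity is at most $L$. The data are $n$
independent stationary records of $T$ consecutive ISIs each. A single record
is the case $n=1$. Fix a level $\alpha\in(0,1/2)$.

\begin{definition}
A test, possibly randomized, is valid if it rejects with probability at most
$\alpha$ for every member of $\mathcal M(m,L)$. The power $\Pow(m,L;n,T)$ is
the supremum, over valid tests, of the probability of rejection for the neuron
with feedback.
\end{definition}

Tests may use the parameters of the neuron and the exact values of the ISIs.
Clearly $\Pow\ge\alpha$, and $\Pow$ does not increase with $L$. We prove three
theorems.

\begin{theorem}\label{th:up}
For every $L<\infty$ there is $C$ such that, for all $m\ge1$,
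\[
 \Pow(m,L;n,T)\ge1-\alpha\qquad\text{if }\ T\ge m+3\ \text{ and }\
 nT\ge C^m(m!)^{2N_0}.
\]
\end{theorem}

\begin{theorem}\label{th:low}
For every $\beta<2N_0$ there is $L_0<\infty$ with the following property. If
$L\ge L_0$, $T=o(m\ln m)$ and $nT\le(m!)^\beta$, then
\[
 \Pow(m,L;n,T)\to\alpha\qquad\text{as }m\to\infty.
\]
\end{theorem}

\begin{theorem}\label{th:long}
Theorem~\ref{th:low} holds without the condition $T=o(m\ln m)$ in two cases:
(i) for some $\beta>2N_0-1$, which depends on the parameters of the neuron;
(ii) for any given $\beta<2N_0$, if $\lambda\Delta$ is below a positive
constant that depends on $\beta$ and $N_0$.
\end{theorem}

\section{Main calculations}

In all proofs the unit of time is chosen so that $\Delta=1$. The letters $c,C$
denote positive constants. They may depend on the neuron, on $\alpha$ and on
other parameters held fixed, but never on $m$, $n$ or $T$.

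The exponent has the following origin. In an open history of length $m$ most
ISIs are of order $1/m$, where $p$ is of order $m^{1-r}$. A chain with bounded
intensity can concentrate such an ISI on a fraction $m^{1-r}$ of its possible
values. It can thus write one of about $(m!)^{r-1}$ messages into $m$ ISIs.
This is enough to imitate the jump down to the scale $(m!)^{-r}$. A spike
falls that close to the jump once in about $(m!)^{r}\cdot(m!)^{r}$ ISIs.

\subsection{Proof outline}

Theorem~\ref{th:up} is proved in Section~\ref{sec:test}. For the lower bounds,
we first let a chain attach labels to its ISIs.

\begin{definition}\label{def:lab}
A labelled chain of order $m$ is a sequence of pairs $(t_i,u_i)$. The labels
$u_i$ lie in a finite set $U$, which contains an end label $\circ$. The
transition density $\kappa(t,u\mid\mathbf x)$ depends only on the window
$\mathbf x$ of the last $m$ pairs. The chain has constants $(L',c_1)$, where
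$0<c_1\le e^{-\lambda}$, if the following hold for all windows.
\begin{itemize}
\item[(a)] If $\mathbf x$ contains $\circ$, then $\kappa$ depends only on the
pairs after the last $\circ$. The chain starts as it does after $\circ$.
\item[(b)] The next ISI is long with probability at least $c_1$, and a long
ISI has the label $\circ$.
\item[(c)] $\kappa(t,u\mid\mathbf x)\le L'\omega_t(u)\,
\bar\kappa(t\mid\mathbf x)$, where $\bar\kappa(t\mid\mathbf x)$ is the
probability that the next ISI exceeds $t$. Here $\omega_t$ is a fixed positive
probability vector $\omega$ on $U$ for $t<1$, and the unit mass at $\circ$ for
$t\ge1$.
\end{itemize}
\end{definition}

Let $\tilde P$ be the law of its ISIs, with the labels dropped. The
superscript $T_0,T$ on a law restricts it to the ISIs numbered
$T_0+1,\dots,T_0+T$. Let $\|\cdot\|$ be the total variation distance, that is,
the largest difference between the probabilities of an event.

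\begin{lemma}\label{lem:hide}
For every labelled chain of order $m$ with constants $(L',c_1)$, and every
$T_0$,
\[
 \Pow(m,2L';n,T)\le\alpha+
 \big\|(\tilde P^{T_0,T})^{\otimes n}-(P_1^{T_0,T})^{\otimes n}\big\|
 +2n(1-c_1/2)^{T_0}.
\]
\end{lemma}
The proof is in \ref{app:hide}. It remains to take three steps.
\begin{itemize}
\item \emph{Step 1.} Store approximations of the time to live in the labels of
the first $m$ ISIs of a cycle (Section~\ref{sec:reg}).
\item \emph{Step 2.} Build from them a labelled chain whose constants do not
depend on $m$ (Section~\ref{sec:chain}).
\item \emph{Step 3.} Bound its distance from the neuron
(Sections~\ref{sec:dist} and \ref{sec:end}).
\end{itemize}

\subsection{A test based on the jump discontinuity}\label{sec:test}

A product of two bounded functions cannot have much more mass just below the
diagonal than in a wider strip above it.

\begin{lemma}\label{lem:prod}
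Let $\varphi,\psi\ge0$ be bounded, and let $\varphi$ vanish outside $[0,1)$.
Let $1/D$ and $D/(2\delta)$ be positive integers. Then
\[
 \iint\limits_{-\delta<y-s<0}\varphi(s)\psi(y)\,\rmd s\,\rmd y\le
 \iint\limits_{0<y-s<D}\varphi(s)\psi(y)\,\rmd s\,\rmd y
 +\frac{8\delta^2}{D}\|\varphi\|_\infty\|\psi\|_\infty .
\]
\end{lemma}
\emph{Proof.} Put $X_i=[i\delta,(i+1)\delta)$, $a_i=\int_{X_i}\varphi$ and
$b_i=\int_{X_{i-1}\cup X_i}\psi$. The left side is at most $\sum_ia_ib_i$.
Split the indices $0\le i<1/\delta$ into $2/D$ groups, each of $D/(2\delta)$
successive indices of one parity. The rectangles
$X_i\times(X_{j-1}\cup X_j)$, with $i<j$ in the same group, are disjoint and
lie in the strip $0<y-s<D$.

Call $j$ large if $a_j>\sum_{i<j}a_i$, the sum being taken within its group.
If $j$ is not large, then $a_jb_j\le\sum_{i<j}a_ib_j$. These indices together
contribute at most the integral on the right. Within a group, the large $a_j$
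sum to at most twice the last of them, hence to at most
$2\delta\|\varphi\|_\infty$. Since $b_j\le2\delta\|\psi\|_\infty$, summing
over the groups gives the last term. \qed\medskip

Cut the records into disjoint segments $(t_{-1},t_0,\dots,t_{m+1})$. For a
segment put $S=t_1+\dots+t_m$ and $z=t_0+S+t_{m+1}-1$, and define
\begin{gather*}
 G=\{t_{-1}\ge1,\ t_0<1/4,\ S<1/4\},\\
 A=G\cap\{-\delta<z<0\},\qquad B=G\cap\{0<z<D\}.
\end{gather*}

Take a member of $\mathcal M(m,L)$, condition on everything up to $t_{-1}$,
and fix $t_1,\dots,t_m$. The density of $(t_0,\dots,t_{m+1})$ is a function of
$s=1-t_0-S$, bounded by $L^{m+1}$, times a function of $y=t_{m+1}$, bounded by
$L$. Apply Lemma~\ref{lem:prod} with $t_0$ restricted to $(0,1/4)$, and
integrate over $\{S<1/4\}$, which has volume less than $1/m!$. This gives
\begin{equation}\label{null}
 \Pr(A\mid\text{past})\le\Pr(B\mid\text{past})+\eta,\qquad
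 \eta=\frac{8L^{m+2}\delta^2}{D\,m!}.
\end{equation}

The test examines $\nu$ segments. It rejects if $A$ occurs at least $2/\alpha$
times and $B$ never occurs. Multiply (\ref{null}) by the indicator that $B$
has not yet occurred, and sum over the segments. The expected number of
occurrences of $A$ before the first $B$ is then at most $1+\nu\eta$. By
Markov's inequality, the test is valid if $\nu\eta\le1$.

Now consider the neuron. Let $\gamma$ be the probability of $G$ given
$t_{-1}\ge1$. By (\ref{p}), $\gamma\ge c^m/(rm)!\ge (c/r^r)^m(m!)^{-r}$. On $G$,
the time to live at the start of $t_{m+1}$ is $s=1-t_0-S>1/2$. So for
$\delta\le1/4$, (\ref{p}) and (\ref{F}) give
\[
 \Pr(A\mid\text{past})\ge c\gamma\delta,\qquad
 \Pr(B\mid\text{past})\le C\gamma D^r .
\]
Take $\nu=\lceil k_1/(\gamma\delta)\rceil$ and $\delta=k_2D^r$. The number of
occurrences of $A$ dominates a binomial variable with mean at least $ck_1$.
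For a large constant $k_1$, it reaches $2/\alpha$ with probability at least
$1-\alpha/2$. The probability that $B$ occurs is at most $2Ck_1/k_2$, which is
below $\alpha/2$ if $k_2$ is a large power of 2. Thus the power is at least
$1-\alpha$.

Finally, let $D$ be the largest power of $1/2$ for which $\delta\le D/4$ and
$16k_1k_2L^{m+2}D^{r-1}\le\gamma\,m!$. Then Lemma~\ref{lem:prod} applies and
$\nu\eta\le1$. Also $1/D\le C^mm!$, whence $\nu\le C^m(m!)^{2r}$. The data
contain at least $nT/(2m+6)$ segments, and Theorem~\ref{th:up} follows. \qed

\subsection{Storing the time to live in short ISIs}\label{sec:reg}

Fix an integer $K\ge3$ and let $m$ be large. Put
\begin{gather*}
 M=\lfloor(m/\ln m)^{r-1}\rfloor,\qquad d=\lfloor m/K\rfloor,\qquad
 d'=d-\lceil m/\ln m\rceil,\\
 E=\lfloor M^{d'}/(2m)\rfloor=(m!)^{(r-1)/K+o(1)} .
\end{gather*}
An ISI is \emph{short} if $t\le(\ln m)/m$. For a short ISI,
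$Mp(t)\le\lambda^r$.

\emph{Counters.} Let $t_1,\dots,t_k$, with $k\le2m$, be the ISIs since the
start of a cycle, and let $s_k=1-t_1-\dots-t_k$. Define the integers
\[
 R_k^a=E^a-\sum_{i\le k}\lceil E^at_i\rceil,\qquad 0\le a\le2K .
\]
Since $0\le E\lceil y\rceil-\lceil Ey\rceil<E$ for every $y$, we have
\begin{equation}\label{R}
 E^as_k-2m<R_k^a\le E^as_k,\qquad 0\le R_k^{a+1}-ER_k^a<2mE .
\end{equation}
The \emph{level} $\ell_k$ is the least $a\in\{1,\dots,2K\}$ with $R_k^a>0$,
and is $\infty$ if there is none. It does not decrease with $k$. By (\ref{R}),
$R_k^a>0$ for all $a\ge\ell_k$, a finite level implies $s_k>0$, and
\begin{equation}\label{lev}
 \ell_k>a\quad\Longrightarrow\quad s_k<2mE^{-a}\qquad(0\le a\le2K).
\end{equation}

\emph{Registers.} For $1\le j\le K$, register $j$ consists of the positions
$i$ with $m-jd<i\le m-(j-1)d$. In an open history at most $m/\ln m$ ISIs are
not short. So each completed register has at least $d'$ short ISIs. The first
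$d'$ of them are its \emph{carriers}. The label of a carrier holds a digit in
$\{0,\dots,M-1\}$. After $k\ge m$ ISIs, the window contains the registers
$1,\dots,v_k$, where
\[
 v_k=\lfloor(2m-k)/d\rfloor\le K .
\]
If position $i$ is in the window, all differences $R_i^a-R_k^a$ can be
computed from the window. A register is filled in one of two ways.

\emph{Register $j$ holds a counter.} Number its carriers $0,\dots,d'-1$. If
carrier $l$ is at position $i$, it receives digit $l$ of the base-$M$
expansion of $R_i^j\bmod M^{d'}$, digit 0 being the least significant. This
digit and $R_k^j\bmod M^l$ determine $R_k^j\bmod M^{l+1}$. So the register
determines $R_k^j\bmod M^{d'}$. Now $R_k^0=1-k$ and $M^{d'}\ge2mE$. By
(\ref{R}), if registers $1,\dots,j$ are in the window and hold counters, they
determine $R_k^1,\dots,R_k^j$ exactly.

\emph{Register $j$ holds fingerprints for level $b$.} A carrier at position
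$i$ receives a fresh, uniformly random function $h_i$, together with the digit
$h_i(R_i^{b-1},R_i^b)$. The function maps pairs of integers of absolute value
at most $4mE^{2K}$ to $\{0,\dots,M-1\}$.

Fingerprints test whether a proposed next ISI $t<1$ would have level $b\ge2$.
This happens exactly when $(R_{k+1}^{b-1},R_{k+1}^b)$ belongs to the set of
integer pairs
\[
 \Lambda=\{(x,y):\ x\le0<y,\ \ 0\le y-Ex<2mE\},\qquad|\Lambda|\le4m^2E .
\]
Each element of $\Lambda$, taken as the value of this pair, implies a value of
$(R_i^{b-1},R_i^b)$ at each carrier. Say that $t$ \emph{passes} if some
element of $\Lambda$ reproduces all fingerprint digits in the registers
$1,\dots,v_k$. If $\ell_{k+1}=b$, then $t$ passes. Otherwise every implied
value is wrong, and matches a given digit with probability $1/M$. If $j$ of
these registers hold fingerprints, it follows that
\begin{equation}\label{false}
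 \Pr(t\text{ passes})\le4m^2E\,M^{-jd'}\le4m^2E^{1-j}
 \qquad(\ell_{k+1}\ne b).
\end{equation}

\subsection{The labelled chain}\label{sec:chain}

Put $g(t)=p(t)\one[t\ge2]/\Pi(2)$. By (\ref{p}), there is $c_0\in(0,1)$ with
\begin{equation}\label{g}
 c_0\,g(t)\le F(t\mid s)\le g(t)/c_0\qquad(t\ge2,\ 0\le s\le1).
\end{equation}

Each cycle draws a \emph{mode}, independently of its first ISI. There are
$2K^2$ auxiliary modes $(a,b)$, with $1\le a\le K$ and $1\le b\le2K$. Each has
probability $w$. Put
\[
 W_\ell=1-2K(K+1-\ell)w,\qquad1\le\ell\le K,
\]
and fix $w>0$ so small that $W_1\ge1/(1+c_0/2)$. The main mode has the
remaining probability $W_1$. In the main mode all registers hold counters. In
mode $(a,b)$, registers $1,\dots,a$ hold counters and the others hold
fingerprints for level $b$. The task of this mode is to produce steps from
level $a$ to a level $b$ that is too fine for the main mode.

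A label is $\circ$, or a second special label $*$, or \emph{ordinary}. An
ordinary label consists of a tag, a digit and a function $h_i$. The function
is always uniformly random, and so is the digit unless the ISI is a carrier.
The tag records the mode, whether the position is $m$, and a weight
$W\in\{W_1,\dots,W_K\}$, initially $W_1$. The number of tags depends only on
$K$.

Let $k$ be the number of ISIs since the last $\circ$. The rules below end a
cycle before position $m$ leaves the window, so the window determines $k$.
After $*$, the next ISI has density $p$ and label $\circ$. Otherwise the rules
are as follows.
\begin{enumerate}
\item If $k<m$, the whole cycle is visible. Draw $t$ from $F(\cdot\mid s_k)$.
Its label is $\circ$ if $t\ge s_k$. Otherwise it is ordinary, and is filled in
as in Section~\ref{sec:reg}.
\item If $k\ge m$ and $v_k\le2$, draw $t$ from $g$, with label $\circ$.
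\item If $k\ge m$ and $v=v_k\ge3$, write $\ell'$ for $\ell_{k+1}$ as a
function of $t$, and put $\hat s=E^{-v}\max(R_k^v,0)$.

\emph{Main mode.} With density $p(t)W_{\ell'}/W$ on $\{\ell'\le v\}$, give an
ordinary label and replace $W$ by $W_{\ell'}$. With density
$\Pi(\hat s)p(t-\hat s)/W+\xi g(t)$, give the label $\circ$. The number $\xi$
makes the total mass 1.

\emph{Mode $(a,b)$.} With density $p(t)$ on $\{\ell'\le\min(a,v)\}$, give an
ordinary label. If $\ell_k=a\le v<b$, give the label $*$ with density $p(t)/w$
on those points of
\[
 J=\{t<1:\ -2m<R_{k+1}^a\le0\}
\]
that pass the fingerprint test. With the remaining probability, draw $t$ from
$g$, with label $\circ$.
\end{enumerate}
Each mode uses only counters that it can read. If the pairs after the last
$\circ$ in a window (all pairs, if there is no $\circ$) cannot arise from these
rules, we use $g$ and the label $\circ$.

These rules define probability densities. In the main mode, $\ell'\le v$
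implies $t<\hat s$. So the terms other than $\xi g$ have mass at most $1/W_1$,
and $-c_0/2\le\xi\le1$. By (\ref{g}), the density of $\circ$ is at least
$c_0g/2$. In an auxiliary mode, ordinary labels have mass at most $1-\Pi(1)$.
The set $J$ has length at most $2m/E$, so $*$ has mass at most $\Pi(1)/2$ for
large $m$.

We now check Definition~\ref{def:lab}. Condition (a) is clear. Under every
rule the density of $t$ is at most $C$, and lies between $cg$ and $Cg$ for
$t\ge2$. This gives (b), and gives (c) for $t\ge1$ because $p\le\lambda\Pi$.
Let $\omega$ give mass $1/3$ to each of $\circ$ and $*$, and spread the rest
uniformly. For $t<1$, the ratio $\kappa/\omega$ is at most $C$ unless the ISI
is a carrier. For a carrier it is at most $CMp(t)\le C\lambda^r$. Since
$\bar\kappa\ge c$ for $t<1$, condition (c) follows. Thus \emph{the constants
$(L',c_1)$ do not depend on $m$}.

\subsection{Conditional probability density of the next ISI}\label{sec:dist}

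The \emph{reduced history} consists of the ISIs and the types of their labels:
$\circ$, $*$ or ordinary. Suppose that it ends with exactly $k\ge m$ ordinary
labels. We claim that, conditionally on it, the main mode has probability
equal to its current weight $W$, and each auxiliary mode with $a\ge\ell_k$ has
probability $w$. Moreover, given the mode, the functions $h_i$ are independent
and uniform.

For $k=m$ this holds by Rule 1. Under Rule 3, an ordinary continuation of
level $\ell'\le v$ has total density
\[
 p(t)W_{\ell'}+2K(K+1-\ell')\,w\,p(t)=p(t),
\]
and its density in each mode does not depend on the $h_i$. The claim follows
by induction. We also see that a cycle begins with $k$ ordinary labels with
probability at most $\pi_k$.

Under Rule 3, given the reduced history, the next ISI therefore has the
densities
\begin{equation}\label{step}
 \begin{array}{ll}
 p(t)\,\one[\ell'\le v]&\text{with an ordinary label},\\
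 p(t)\,(\chi(t)+e(t))&\text{with the label }*,\\
 \Pi(\hat s)p(t-\hat s)+\xi'g(t)&\text{with the label }\circ,
 \end{array}
\end{equation}
where $\xi'$ is fixed by normalization. If $\ell_k>v$, then $\chi=e=0$. If
$a=\ell_k\le v$, then $J$ contains every $t$ with $v<\ell'\le2K$, by
(\ref{R}). Summing (\ref{false}) over $b$ gives
\begin{equation}\label{e}
 \chi=\one[v<\ell'\le2K],\qquad0\le e\le8Km^2E^{1+a-v}\,\one_J .
\end{equation}
Thus $e$ is the contribution of false matches.

We measure errors by the Hellinger distance,
$H^2(\mu,\mu')=\int(\sqrt{\rmd\mu}-\sqrt{\rmd\mu'})^2$. Recall that
$\|\mu-\mu'\|\le H$, that $H$ does not increase under a map of the data, and
that $H^2$ is subadditive for product measures. Fix $q$ with $1<q<r/(r-1)$,
and put
\[
 I_q(T)=\sup_{s,s'\in[0,1]}\int
 \big(\rmd P_s^{0,T}/\rmd P_{s'}^{0,T}\big)^q\,\rmd P_{s'}^{0,T}.
\]

\begin{lemma}\label{lem:main}
For the chain of Section~\ref{sec:chain}, uniformly in $T_0$ and $T$,
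\[
 H^2\big(\tilde P^{T_0,T},P_1^{T_0,T}\big)\le
 (T_0+T)^2\,I_q(T)\,(m!)^{-r-(r-1)q+3r/K+o(1)} .
\]
\end{lemma}
\emph{Proof.} For $0\le i\le T_0+T$, let process $i$ take its first $i$ ISIs
from the labelled chain and the rest from the neuron. The neuron starts with
time to live $s_k$, $0$ or $1$, according as the last label is ordinary, $*$
or $\circ$. Process 0 has the law $P_1$. The last process agrees with
$\tilde P$ on the observed ISIs.

Processes $i$ and $i+1$ share the reduced history of the first $i$ steps.
Given this history, their laws coincide unless it ends with $k\ge m$ ordinary
labels. In that case, consider $t_{i+1}$ together with the observed ISIs that
follow it. We show in \ref{app:step} that the two conditional laws of these
variables satisfy
\begin{equation}\label{one}
 H^2\le C\,I_q(T)\,m^6E^{-q(v_k-2)} .
\end{equation}
So the squared distance between the observed laws of processes $i$ and $i+1$
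is at most
\[
 C\,I_q(T)\,m^6\sum_{k=m}^{2m}\pi_kE^{-q(v_k-2)} .
\]
Write $k=(1+x)m$, with $0\le x\le1$. Then $v_k\ge K(1-x)-1$. By (\ref{pi}),
the summand is at most $m!$ raised to the power
\[
 -r(1+x)-(r-1)q\,(1-x-3/K)+o(1).
\]
Since $(r-1)q<r$, this is at most $-r-(r-1)q+3r/K+o(1)$. The triangle
inequality for $H$ completes the proof. \qed

\subsection{Lower bounds on the amount of data}\label{sec:end}

\begin{lemma}\label{lem:I}
For $1<q<r/(r-1)$ we have $I_q(T)\le I_q(1)^T<\infty$. Moreover,
$\sup_TI_q(T)<\infty$ if $q$ is close enough to 1, and also if $\lambda\Delta$
is below a positive constant that depends on $q$ and $r$.
\end{lemma}
The proof is in \ref{app:p}.\medskip

\emph{Proof of Theorem~\ref{th:low}.} Since $\beta<2r$, we can choose $q$ and
$K$ with
\begin{equation}\label{beta}
 \beta<r+(r-1)q-3r/K .
\end{equation}
Put $L_0=2L'$ and $T_0=m^2$. As $T=o(m\ln m)$, Lemma~\ref{lem:I} gives
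$I_q(T)=(m!)^{o(1)}$. By Lemma~\ref{lem:main}, $nH^2\to0$, so the total
variation term in Lemma~\ref{lem:hide} tends to zero. So does
$n(1-c_1/2)^{m^2}$. \qed\medskip

\emph{Proof of Theorem~\ref{th:long}.} By Lemma~\ref{lem:I}, in either case we
can arrange (\ref{beta}) with $\sup_TI_q(T)<\infty$. In case (i) this uses
$r+(r-1)q>2r-1$.

Cut the ISI sequence after each long ISI. The resulting blocks are independent
and identically distributed, under both $\tilde P$ and $P_1$. Under either
law, a block has more than $m^2$ ISIs with probability at most
$(1-c_1)^{m^2}$. So the squared Hellinger distance between the block laws is
at most
\[
 H^2\big(\tilde P^{0,m^2},P_1^{0,m^2}\big)+2(1-c_1)^{m^2}
 \le(m!)^{-r-(r-1)q+3r/K+o(1)} .
\]
With $T_0=m^2$, the data in Lemma~\ref{lem:hide} are a function of
$n(m^2+T)\le2m^2(m!)^\beta$ independent blocks. By (\ref{beta}), both error
terms in that lemma tend to zero. \qed

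\section{Particular cases}

Two simpler labelled chains give statements for a fixed order.

\subsection{No bound on the intensity}

For fixed $m\ge1$, $n$ and $T$,
\begin{equation}\label{inf}
 \Pow(m,L;n,T)\to\alpha\qquad\text{as }L\to\infty .
\end{equation}
So the intensity bound cannot be dropped from Theorem~\ref{th:up}. This is the
counterpart of the theorem of \cite{SP} for our neuron.

To prove (\ref{inf}), take any integer $E\ge2$. Use the labels $1,\dots,E-1$,
and read $\circ$ as $E$. After the label $R$, draw $t$ from
$F(\cdot\mid R/E)$. The new label is $R-\lceil Et\rceil$ if this is positive,
and $\circ$ otherwise. This is a labelled chain of order 1 with constants
$(E\lambda,e^{-\lambda})$. As $E\to\infty$, the ratios $R/E$ converge to the
true times to live for almost every finite ISI sequence. The joint densities
then converge almost everywhere, and hence in total variation. Apply
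Lemma~\ref{lem:hide}, letting first $E$ and then $T_0$ tend to infinity.

\subsection{Labels of one bit}

For $L\ge4\lambda$ and all $m\ge1$, $T$ and $T_0$,
\begin{equation}\label{bit}
 \Pow(m,L;1,T)\le\alpha+(T_0+T)\,\pi_{m+1}
 +2\big(1-e^{-\lambda\Delta}/2\big)^{T_0}.
\end{equation}
Indeed, use two labels, with $\omega$ uniform. Let $S$ be the sum of the ISIs
after the last $\circ$ in the window, or of all $m$ if there is no $\circ$.
Draw $t$ from $F(\cdot\mid s)$ with $s=\max(1-S,0)$, and give it the label
$\circ$ exactly when $t\ge s$. This chain has constants
$(2\lambda,e^{-\lambda})$. It agrees with the neuron until an open history
reaches length $m+1$. Lemma~\ref{lem:hide} gives (\ref{bit}).

For example, take $N_0=2$, $\lambda=400$ s$^{-1}$ and $\Delta=6$ ms, as in the
simulations of \cite{KV}. Then $\pi_8<6.2\cdot10^{-9}$. Put $T_0=1000$ in
(\ref{bit}). For $L\ge4\lambda$, every valid test of order 7 based on a record
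of $10^6$ ISIs has power below $\alpha+0.007$.

\section{Conclusions and discussion}

The jump found by Kravchuk and Vidybida can be turned into experimental
evidence against each Markov order. The only assumption needed about the
competing chains is a bound on their firing intensity. The cost is
$C^m(m!)^{2N_0}$ ISIs, and no smaller exponent works for all intensity bounds
and all neurons of threshold $N_0$, even with a single long record. For the
threshold studied in \cite{KV}, the exponent is 4.

Two questions remain open. We have not found the exact exponent for one long
record at a fixed value of $\lambda\Delta$. For large $L$ we have only placed
it above $2N_0-1$ and at most at $2N_0$. Also, $L_0$ depends on $\beta$, so we
do not claim that the exponent equals $2N_0$ at any fixed $L$.

The test uses exact ISIs and a known delay. The lower bounds remain true for
an experimenter who has less information about the ISIs. They concern the
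Markov order of the continuous ISIs. The order of a discretized sequence is a
different hypothesis, which we have not studied.

\appendix

\section{Proof of Lemma \ref{lem:hide}}\label{app:hide}

Divide $(0,1)$ into $j$ equal cells. Give the cells independent labels with
law $\omega$. Let $\sigma(t)$ be the label of the cell containing $t$, and put
$\sigma(t)=\circ$ for $t\ge1$. Define
\[
 \kappa_\sigma(t\mid\mathbf x)=
 \frac{\kappa(t,\sigma(t)\mid\mathbf x)}{\omega_t(\sigma(t))}
 \le L'\bar\kappa(t\mid\mathbf x),\qquad
 Z_\sigma(t\mid\mathbf x)=\int_t^\infty\kappa_\sigma(t'\mid\mathbf x)\rmd t'.
\]
For $t\ge1$ we have $Z_\sigma=\bar\kappa$. Call $\mathbf x$ good if
$|Z_\sigma-\bar\kappa|\le c_1/2$ for all $t\le1$.

For each $\sigma$, define a chain $Q_\sigma$ without labels. It forms the
window $\mathbf x$ by applying $\sigma$ to its last $m$ ISIs. If $\mathbf x$
is good, the next ISI has density
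$\kappa_\sigma(t\mid\mathbf x)/Z_\sigma(0\mid\mathbf x)$. Otherwise it has
density $\sum_u\kappa(t,u\mid\mathbf x)$. Since $\bar\kappa\ge c_1$ on
$[0,1]$, the intensity is at most $2L'$ in both cases.

Each ISI of $Q_\sigma$ is long with conditional probability at least $c_1/2$.
By (a), the chain then starts afresh. So $Q_\sigma$ has a stationary version,
which belongs to $\mathcal M(m,2L')$. Two copies can be coupled so that at
each step both ISIs are long with probability at least $c_1/2$, and the copies
coincide afterwards. Hence $Q_\sigma^{T_0,T}$, started afresh, is within
$(1-c_1/2)^{T_0}$ of the stationary law of a record. The same holds for
$P_1^{T_0,T}$.

A valid test therefore rejects with probability at most
$\alpha+n(1-c_1/2)^{T_0}$ under $(Q_\sigma^{T_0,T})^{\otimes n}$, for every
$\sigma$. It remains to show that the average of these laws over $\sigma$
tends to $(\tilde P^{T_0,T})^{\otimes n}$ in total variation as $j\to\infty$.

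Fix $n$ sequences of $T_0+T$ ISIs, with all values distinct, and fix labels
$u_i$ for them, with $\circ$ on the long ISIs. For large $j$, the values below
1 lie in different cells. So $\sigma$ produces these labels with probability
$\prod_i\omega_{t_i}(u_i)$. Condition on this event, and let $\mathbf x$ be
one of the finitely many resulting windows. The contributions of the cells to
$Z_\sigma(t\mid\mathbf x)$ are independent and at most $L'/j$. So $Z_\sigma$
has mean $\bar\kappa+O(1/j)$ and variance $O(1/j)$. Both $Z_\sigma$ and
$\bar\kappa$ are $L'$-Lipschitz in $t$, so the convergence in probability is
uniform on $[0,1]$.

Thus all these windows are good with probability tending to 1, and their
normalizing factors tend to 1 in probability. Summing over the labels, we find
that the lower limit of the averaged density is at least
$\sum_{(u_i)}\prod_i\kappa(t_i,u_i\mid\mathbf x_i)$. This is the density of
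the ISIs of the labelled chain. Both are probability densities, so convergence
in total variation follows from Scheff\'e's argument. \qed

\section{Regularity of $p$ and proof of Lemma \ref{lem:I}}\label{app:p}

Let $t\ge\tau$. Then $p(t)/\lambda$ is the probability that no $r$ inputs in
$(0,t)$ lie within a time $\tau$ of each other, and that exactly $r-1$ lie in
$(t-\tau,t)$. Reversing time replaces the last interval by $(0,\tau)$. In this
form the event decreases with $t$, and it persists while no input arrives.
Hence $e^{-\lambda y}p(t)\le p(t+y)\le p(t)$ for $y\ge0$. Together with the
formula for $t\le\tau$, this proves (\ref{p}).

Let $y(t)=t$ for $t<s'$, and $y(t)=t-s'$ otherwise. For $t<2$ we have
$F(t\mid s)\le\lambda$ and $F(t\mid s')\ge c\,y(t)^{r-1}$. Since
$(r-1)(q-1)<1$,
\begin{equation}\label{neg}
 \int_0^xF(t\mid s')^{1-q}\rmd t\le Cx^{1-(r-1)(q-1)}\qquad(0<x\le2).
\end{equation}
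With (\ref{g}), this gives $I_q(1)<\infty$. Integrating one ISI at a time
gives $I_q(T)\le I_q(1)^T$.

Now put $\rho_q=\sup_{s,s'}\int_0^1F(t\mid s)^qF(t\mid s')^{1-q}\rmd t$. After
a long ISI both times to live equal 1. Hence
$I_q(T)\le I_q(1)+\rho_qI_q(T-1)$, and $I_q$ is bounded if $\rho_q<1$. We have
$\rho_1\le1-e^{-\lambda}$. By H\"older's inequality, $\ln\rho_q$ is convex on
$[1,r/(r-1))$, where it is finite. So $\rho_q<1$ for $q$ near 1.

Finally, for $t<1$ we have $F(t\mid s)\le\lambda^r/(r-1)!$ and
$F(t\mid s')\ge e^{-\lambda}\lambda^ry(t)^{r-1}/(r-1)!$. Therefore
\[
 \rho_q\le\frac{2\lambda^re^{\lambda(q-1)}}{(r-1)!\,[1-(r-1)(q-1)]},
\]
which is less than 1 for small $\lambda$. \qed

\section{Proof of the bound (\ref{one})}\label{app:step}

If $v=v_k\le2$, the bound follows from $H^2\le2$. Let $v\ge3$. Put $s=s_k$,
\[
 \epsilon=2mE^{-v},\qquad\zeta=m^3E^{2-v}.
\]
For large $m$ we have $\epsilon\le\zeta\le1$. By (\ref{R}),
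$0\le s-\hat s\le\epsilon$. Since $q<2$, it is enough to prove
$H^2\le CI_q(T)\zeta^q$.

Let $P'_x$ be the law of the observed ISIs after $t=t_{i+1}$, when the neuron
continues from time to live $x$. These are at most $T$ consecutive ISIs,
possibly after an unobserved stretch. So $P'_x$ is a mixture of laws
$P_{x'}^{0,T'}$, with $T'\le T$. By joint convexity of $(y,z)\mapsto
y^qz^{1-q}$,
\begin{equation}\label{mix}
 \int(\rmd P'_0/\rmd P'_x)^q\,\rmd P'_x\le I_q(T).
\end{equation}
Also $\|P'_0-P'_x\|\le\lambda x$, because an inhibitory impulse has no effect
if it comes before the first input.

Under process $i$, the law $\mu$ to be compared is $F(t\mid s)\rmd t$,
followed by $P'_{s-t}$ if $t<s$ and by $P'_1$ otherwise. By (\ref{step}), the
law under process $i+1$ is $\mu+\mu_1+\mu_2+\mu_3+\mu_4$, where
\begin{align*}
 \mu_1&=p(t)\one[t<s,\ \ell'>v]\,\rmd t\;\big(\chi(t)P'_0-P'_{s-t}\big),\\
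 \mu_2&=p(t)e(t)\,\rmd t\;P'_0,\\
 \mu_3&=\big(\Pi(\hat s)p(t-\hat s)-\Pi(s)p(t-s)\big)\rmd t\;P'_1,\\
 \mu_4&=\xi'g(t)\,\rmd t\;P'_1 .
\end{align*}
The density of $\mu$ is positive almost everywhere. Put
$f_j=\rmd\mu_j/\rmd\mu$ and $\Phi(f)=\min(|f|,f^2)$. We have
$(\sqrt{1+f}-1)^2\le\Phi(f)$ and $\Phi(f+f')\le4\Phi(f)+4\Phi(f')$. Hence
$H^2\le C\sum_j\int\Phi(f_j)\rmd\mu$. In each term we may use either
$\Phi(f)\le|f|$ or $\Phi(f)\le|f|^q$.

\emph{The term $\mu_1$.} By (\ref{lev}), it is supported on $0<s-t<\epsilon$.
The part where $\chi=1$ has total variation at most $C\epsilon^2$, since
$\|P'_0-P'_{s-t}\|\le\lambda\epsilon$. Where $\chi=0$, there are two
possibilities. If $\ell_k\le v$, then $\ell'=\infty$, and
$s-t<2mE^{-2K}\le\epsilon^2$. If $\ell_k>v$, then $s<\epsilon$, and
$\int_0^sp\le C\epsilon^r$. In all cases
$\int|f_1|\rmd\mu\le C\epsilon^2$.

\emph{The term $\mu_2$.} We may assume $a=\ell_k\le v$. By (\ref{lev}),
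$s<2mE^{1-a}$. On $J$ we have $t<s+2mE^{-a}$, by (\ref{R}). So
$J\subset(0,x)$, where $x=\min(1,4mE^{1-a})$. By (\ref{e}),
$x\sup e\le C\zeta$. On $(0,x)$ we have $p\le Cx^{r-1}$. Now (\ref{mix}) and
(\ref{neg}) give
\begin{align*}
 \int|f_2|^q\rmd\mu&\le I_q(T)\int_0^x(pe)^qF(t\mid s)^{1-q}\rmd t\\
 &\le CI_q(T)\,x^r(\sup e)^q\le CI_q(T)\,\zeta^q,
\end{align*}
since $x\le1$ and $q<r$. The mass of $\mu_2$ is at most
$\lambda x\sup e\le C\zeta$.

\emph{The term $\mu_3$.} On $t\le s+\epsilon$, its total variation is at most
$C\epsilon^r$. On $t>s+\epsilon$, (\ref{p}) and $p\le\lambda\Pi$ give
$|f_3|\le C\epsilon\,(1+1/(t-s))$. Since $q<r$, the integral
$\int_0^\infty p(y)(1+1/y)^q\rmd y$ is finite. So this part contributes at
most $C\epsilon^q$. The mass of $\mu_3$ is
$\Pi(\hat s)-\Pi(s)\in[0,\lambda\epsilon]$.

\emph{The term $\mu_4$.} The four masses sum to zero, so $|\xi'|\le C\zeta$.
By (\ref{g}), $|f_4|\le|\xi'|/c_0$, and $\int|f_4|^q\rmd\mu\le C\zeta^q$.

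Adding the four estimates proves (\ref{one}). \qed

\end{document}
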